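\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Multivariate Order Statistics]{Multivariate Order Statistics:\linebreak The Joint Law of All Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G30, secondary 60F17, 60G70, 62B15}
\keywords{Multivariate order statistics, copula, $D$-norm, total variation, quantile process, strong approximation, broken sample}

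\begin{abstract}
Uniform order statistics can be written as a function of a Brownian bridge. We show that this function, applied to each of $d$ correlated bridges, approximates in total variation the joint law of all intermediate and central componentwise order statistics from a smooth copula, tail dependent or not. With the extremes included, two such copulas give asymptotically the same law to all $nd$ order statistics if, and only if, their bivariate margins agree and their tails are equivalent.
\end{abstract}

\maketitle

\section{Introduction}
Consider a sample $\bm U^{(1)},\dots,\bm U^{(n)}$ from a random vector (rv) $\bm U=(U_1,\dots,U_d)$ whose distribution function (df) is a copula $C$. Sorting each component separately gives the order statistics (os)
\[
U_{1:n,i}\le\dots\le U_{n:n,i},\qquad 1\le i\le d.
\]
Our subject is the joint law of these $nd$ variables.

For $d=1$, much of the theory rests on the representation
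\begin{equation}\label{eq:renyi}
(U_{j:n})_{j=1}^n=_D\left(\frac{\eta_1+\dots+\eta_j}{\eta_1+\dots+\eta_{n+1}}\right)_{j=1}^n
\end{equation}
with iid standard exponential $\eta_l$. It describes all ranks at once, and it underlies the strong approximation of the quantile process by \citet{CR78}. For approximations of univariate os in total variation see \citet{W74}, \citet{F89} and the book by \citet{R89}.

For $d\ge2$, weak limits are known for central os \citep[Theorem 7.1.2]{R89}, for intermediate os \citep{CHY97,FW16} and for averages of functions of os \citep{BBCM11}. Convergence of the vector of maxima in total variation is proved by \citet{FPR20}.

\citet{FW16} take up the problem of a multivariate version of \eqref{eq:renyi}. Their Corollary 2.4 solves it for a single intermediate rank, in the Kolmogorov distance, provided that a certain matrix is positive semidefinite. They use iid vectors $(\eta_{l,1},\dots,\eta_{l,d})$, and this cannot work for several ranks. For $d=2$ and the ranks $n-k_1$, $n-k_2$, it makes the limiting correlation a fixed multiple of $\min(k_1,k_2)/\sqrt{k_1k_2}$. By their Theorem 2.1, the true correlation is $(k_1+k_2-\norm{(k_1,k_2)}_D)/\sqrt{k_1k_2}$, where $\norm\cdot_D$ is the $D$-norm of $C$.

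The array of all os is also what remains of a sample when the links between its components are lost. This is the \emph{broken sample} of \citet{DFG71}. \citet{BH05} and \citet{JWX25} determined, for an arbitrary bivariate law, when a broken sample can be told from an independent one. The test in the latter paper uses the Gaussian limit of the marginal empirical processes. The impossibility results rest on a second moment formula that requires independence under one hypothesis.

In this paper we give a multivariate version of \eqref{eq:renyi} that holds in total variation, for all ranks from $k$ to $n+1-k$ simultaneously. Its error is $O(dk^{-1/12})$, whatever the sample size. The only assumption is a Lipschitz condition on the conditional distributions of $C$, which allows tail dependence. As a consequence, the $d$ quantile processes have a joint Gaussian approximation at the optimal rate $n^{-1/2}\log n$. An argument that passes directly from the empirical to the quantile processes cannot get below $n^{-1/4}$, by the theorem of \citet{K70}. We then include the extremes and identify exactly which features of $C$ govern the law of the whole array. For $d=2$ this gives the limiting error of the best broken sample test between any two copulas of our class.

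\section{Main Results: Copula Case}
Throughout, $c$ denotes absolute constants, $\TV$ is the total variation distance $\sup_A|P(A)-Q(A)|$ between laws or rv, and $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\TV\le H$, and that $H^2$ is jointly convex and subadditive on product measures. For $n\ge2$ we put
\[
N=n+1,\quad t_j=j/N,\quad y^*=\min(y,N-y),\quad J_k=\{k,\dots,N-k\}.
\]

Let $\ell(u)=\log(u/(1-u))$, and let $\bm U_{-i}$ be $\bm U$ without its $i$-th component. Our assumption is that, for each $i$, the conditional law of $\bm U_{-i}$ given $U_i=u$ has a version $Q_i(u)$ with
\begin{equation}\label{H}
H(Q_i(u),Q_i(v))\le L\,|\ell(u)-\ell(v)|,\qquad 0<u,v<1.\tag{H}
\end{equation}
For a smooth positive density it suffices that the Fisher information of the family $Q_i(u)$, with $\ell(u)$ as parameter, is at most $4L^2$.

The representation uses the conditional quantile construction of \citet{KMT75}, applied to ranks. Let $K$ be the power of two with $N/6<K\le N/3$. Split $[0,N]$ at $K$, then $[K,N]$ at $N-K$, and from then on each interval $[a,b]$ with $b-a\ge2$ at $\lfloor(a+b)/2\rfloor$. Each $m\in\{1,\dots,n\}$ splits exactly one interval $[a_m,b_m]$. Put
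\[
s_m=b_m-a_m,\qquad p_m=\frac{m-a_m}{s_m}\in\left[\frac16,\frac56\right],\qquad \tau_m^2=s_mp_m(1-p_m).
\]
For $z\in\R^n$ define $x=T(z)=(T_j(z))_{j=1}^n$ in the order of the splits by $x_0=0$, $x_N=1$ and
\[
x_m=x_{a_m}+(x_{b_m}-x_{a_m})\beta_m,
\]
where $\beta_m$ is the $\Phi(z_m)$-quantile of the beta distribution with parameters $m-a_m$, $b_m-m$, and $\Phi$ is the standard normal df. Then $T$ is a bijection onto $\{0<x_1<\dots<x_n<1\}$. By the Markov property of os, it turns a standard normal rv into the os of $n$ independent uniform variables.

Let $\Lambda_m$ be the tent function with support $[a_m,b_m]$ and peak $\Lambda_m(m)=1$. The Haar functions $h_m(u)=\sqrt N\tau_m\Lambda_m'(Nu)$ are orthonormal on $(0,1)$ and have mean zero. Let $\bm B=(B_1,\dots,B_d)$ be jointly Gaussian Brownian bridges with
\[
E(B_i(s)B_j(t))=C_{ij}(s,t)-st,\qquad C_{ij}(s,t)=P(U_i\le s,\,U_j\le t).
\]
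Put $G_{m,i}=\int h_m\,dB_i$. Each $\bm G_i=(G_{m,i})_{m=1}^n$ is standard normal, and the $G_{m,i}$ have the same covariances as the $h_m(U_i)$.

\begin{theorem}[The Representation]\label{thm:main}
If $C$ satisfies \eqref{H}, then for all $n\ge2$ and $1\le k\le N/2$,
\[
\TV\Bigl((U_{j:n,i})_{j\in J_k,\,i\le d},\ (T_j(\bm G_i))_{j\in J_k,\,i\le d}\Bigr)\le c\,d\,(1+L)\,k^{-1/12}.
\]
\end{theorem}

The spacings of $T(\bm G_i)$, multiplied by an independent gamma variable of shape $N$, are iid standard exponential. Each component therefore has exactly the form \eqref{eq:renyi}. The copula enters only through its bivariate margins, and no condition of semidefiniteness is needed. We do not claim that the exponent $1/12$ is optimal.

\begin{exam}\upshape
Normal and $t$-copulas with nonsingular correlation matrix satisfy \eqref{H}. On the original scale, with marginal df $F$, the conditional laws given $X_i=x$ form a location family in the first case and a location-scale family in the second. The Fisher information is $O(1)$ and $O(1/(1+x^2))$, respectively, while $dx/d\ell=F(1-F)/F'$ is $O(1)$ and $O(1+|x|)$.

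Next let $U_i=\psi(\eta_i/\Theta)$, where $\psi$ is the Laplace transform of an independent variable $\Theta>0$. Given $U_i=\psi(s)$, the law of $\Theta$ forms an exponential family in $s$ with information $(\log|\psi'|)''$, and $\bm U_{-i}$ depends on $U_i$ only through $\Theta$. Hence \eqref{H} holds if $(\psi(1-\psi)/\psi')^2(\log|\psi'|)''$ is bounded. For the Clayton copula, $\psi(s)=(1+s)^{-a}$, this is at most $(1+a)/a^2$. For the Gumbel copula, $\psi(s)=e^{-y}$ with $y=s^a$ and $0<a\le1$, it is the bounded function $(1-a)(1+ay)(1-e^{-y})^2/(ay)^2$. This covers the logistic $D$-norms $\norm\cdot_{1/a}$.

Condition \eqref{H} is preserved by finite mixtures and by \emph{reflections}, that is, by replacing some of the $U_i$ with $1-U_i$.
\end{exam}

\begin{rem}\upshape
A domain of attraction condition cannot replace \eqref{H}. For $C(u,v)=(\min(u,v)+uv)/2$ and $k\le n/4$, the two vectors $(U_{j:n,i})_{j\in J_k}$ share a value with probability tending to one, whereas $(T(\bm G_1),T(\bm G_2))$ has a density. Example \ref{ex:trim} below shows that $k\to\infty$ cannot be dropped either.
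\end{rem}

The theorem carries the rate of \citet{CR78}, in probability, to every dimension.

\begin{cor}\label{cor:strong}
Let $C$ satisfy \eqref{H}. For each $n$, the sample and $\bm B$ can be defined on one probability space such that, with probability tending to one,
\[
\max_{i\le d}\sup_{0<t<1}\left|\sqrt n\,(U_{\lceil nt\rceil:n,i}-t)-B_i(t)\right|\le c\,\frac{\log n}{\sqrt n}.
\]
\end{cor}

The rate is optimal, since $B_i$ is continuous and the largest spacing is of order $n^{-1}\log n$.

For the proofs we record three properties of the splitting scheme.
\begin{itemize}
\item[(S1)] We have $s_m\le6m^*$ and, for $y\in[a_m,b_m]$, both $y^*\le7m^*$ and $\Lambda_m(y)\le y^*/m^*$. The last bound follows by comparing $\Lambda_m$ with the tent on $[0,N]$ with the same peak.
\item[(S2)] A point is interior to at most four intervals with length in $[s,2s)$, because $(5/6)^4<1/2$. By (S1), at most $cr/s$ indices $m$ therefore satisfy $m^*\in[r,2r)$ and $s_m\in[s,2s)$.
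\item[(S3)] If $k\le K$ is a power of two, then $[0,k]$ and $[N-k,N]$ occur in the scheme. Hence $(z_m)_{m\in J_k}$ and $(x_j)_{j\in J_k}$ determine each other, and so do $(z_m)_{m<k}$ and $(x_j/x_k)_{j<k}$. For $m\in J_k$, $\Lambda_m$ is linear on $[0,k]$. The analogous statements hold at the upper end.
\end{itemize}
Any $f$ on $\{0,\dots,N\}$ that vanishes at $0$ and $N$ has the expansion $f=\sum_m(\delta_mf)\Lambda_m$, where $\delta_mf=f(m)-(1-p_m)f(a_m)-p_mf(b_m)$. With $\Delta_m=N(x_{b_m}-x_{a_m})$ this gives
\begin{gather}
Nx_j-j=\sum_m\Lambda_m(j)(\tau_mz_m+\varepsilon_m),\qquad
\sqrt NB_i(t_j)=\sum_m\Lambda_m(j)\tau_mG_{m,i},\label{eq:exp}\\
\varepsilon_m=\{s_m(\beta_m-p_m)-\tau_mz_m\}+(\Delta_m-s_m)(\beta_m-p_m).\label{eq:eps}
\end{gather}

The next lemma collects univariate facts. Part (a) is a quantile inequality of Tusn\'ady's type, cf.\ \citet{CP04}. Part (c) rests on a mean square bound for Bahadur's remainder, cf.\ \citet{D73}.

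\begin{lemma}\label{lem:uni}
\textup{(a)} For all $z$ and $m$,
\[
|s_m(\beta_m-p_m)-\tau_mz_m|\le c(1+z_m^2),\qquad \sqrt{s_m}\,|\beta_m-p_m|\le c(1+|z_m|).
\]

\textup{(b)} If $z$ is standard normal, then
\[
E\varepsilon_m^2\le c,\qquad E\Bigl(\sum_m\Lambda_m(j)\varepsilon_m\Bigr)^2\le c\log(2j^*).
\]

\textup{(c)} For a uniform sample put $\xi=T^{-1}(U_{1:n},\dots,U_{n:n})$ and $S_m=-n^{-1/2}\sum_lh_m(U^{(l)})$. Then $E(\xi_m-S_m)^2\le c\sqrt{m^*}/s_m$.
\end{lemma}

\begin{proof}
(a) Drop the index $m$. The function
\[
w(x)=\operatorname{sgn}(x-p)\Bigl(2p\log\frac px+2(1-p)\log\frac{1-p}{1-x}\Bigr)^{1/2}
\]
is an increasing diffeomorphism of $(0,1)$ onto $\R$, jointly smooth in $(p,x)$. Its inverse $X$ satisfies $X'=wX(1-X)/(X-p)$ and $X'(0)=\sqrt{p(1-p)}$. The image of the beta distribution under $w$ thus has a density proportional to $e^{-sw^2/2}g(w)$, where $g=w/(X-p)$. Now
\[
(\log g)'=\frac1w-\frac{wX(1-X)}{(X-p)^2}
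\]
is bounded, uniformly in $p\in[1/6,5/6]$. For $|w|\le1$ this follows from smoothness. For $|w|>1$, $|X-p|$ is bounded away from zero and $X(1-X)\le e^{-w^2/2}$. By monotonicity of the likelihood ratios, $\sqrt s\,w(\beta)$ lies stochastically between the normal laws $\mathcal N(\pm c/\sqrt s,1)$. For the quantiles this means $|\sqrt s\,w(\beta)-z|\le c/\sqrt s$. It remains to use $|X(w)-p-X'(0)w|\le cw^2$ and $|X(w)-p|\le c|w|$.

(b) The variable $\Delta_m$ is determined by earlier splits and satisfies $E(\Delta_m-s_m)^2\le s_m$, while $E\beta_m=p_m$ and $\Var\beta_m\le1/s_m$. So the $\varepsilon_m$ are martingale differences, with bounded variance by (a). By (S1), $\Lambda_m(j)\le\min(1,6j^*/s_m)$, and (S2) gives $\sum_m\Lambda_m(j)^2\le c\log(2j^*)$.

(c) Put $\nu_j=\#\{l:U^{(l)}\le t_j\}-nt_j$ and $R_j=NU_{j:n}-j+\sqrt{N/n}\,\nu_j$, with $R_0=R_N=0$. Then $\tau_m(\xi_m-S_m)=\delta_mR-\varepsilon_m$. The derivative of $u\mapsto E(U_{j:n}\mid U^{(1)}=u)$ is $1/n$ times the density of $U_{j:n}$. With $q=t_j(1-t_j)$ it follows that
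\[
-\Cov(U_{j:n},\nu_j)=E\bigl(\min(U_{j:n},t_j)-t_jU_{j:n}\bigr)=q-\tfrac12E|U_{j:n}-t_j|\ge0.
\]
Both $NU_{j:n}$ and $\sqrt{N/n}\,\nu_j$ have variance at most $Nq\le j^*$. Hence $ER_j^2\le NE|U_{j:n}-t_j|\le\sqrt{j^*}$. Now apply (S1) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
Take $k=\lceil\log n\rceil$. By Theorem \ref{thm:main} there is a coupling in which, with probability tending to one, $U_{j:n,i}=T_j(\bm G_i)$ for all $j\in J_k$ and all $i$. What remains is the usual univariate argument for $z=\bm G_i$.

There are at most $N$ maximal chains of nested intervals, each with $O(\log n)$ members. By the chi-square tail bound we may assume that $\sum z_m^2\le c\log n$ along each chain. Put $\zeta_m=(\Delta_m-s_m)/\sqrt{s_m}$, which is zero for $[0,N]$. For the left part of $[a_m,b_m]$ the corresponding quantity is
\[
\zeta'=\bigl(\beta_m\zeta_m+\sqrt{s_m}(\beta_m-p_m)\bigr)/\sqrt{p_m}.
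\]
For the right part, replace $\beta_m,p_m$ by $1-\beta_m,1-p_m$. If $s_m\ge c_0\log n$ with a large absolute constant $c_0$, Lemma \ref{lem:uni}(a) yields $|\zeta'|\le0.95|\zeta_m|+c(1+|z_m|)$. Summing over these members of a chain gives $\sum\zeta_m^2\le c\log n$, and then $\sum|\varepsilon_m|\le c\log n$ by \eqref{eq:eps}.

By \eqref{eq:exp}, $|Nx_j-j-\sqrt NB_i(t_j)|\le c\log n$ whenever $s_j\ge c_0\log n$. These $j$ lie in $J_k$ by (S1), and together with $0$ and $N$ they form a grid of mesh at most $c_0\log n$. Monotonicity of the os and L\'evy's modulus of continuity extend the bound to all $t$.
\end{proof}

The proof of Theorem \ref{thm:main} needs two more lemmas. The first says that a perturbation which preserves each margin changes the joint law only through the conditional laws.

\begin{lemma}\label{lem:pert}
Let $\bm Y=(Y_1,\dots,Y_d)$, where each $Y_i$ has the law $\mu$ on $\R^n$, and let $\kappa_i(z)$ be the conditional law of $\bm Y_{-i}$ given $Y_i=z$. Let $\mathcal R$ be a Markov kernel that preserves $\mu$, and let $\mathcal R\bm Y$ result from applying it independently to each $Y_i$. Then, with $z\sim\mu$ and $z'$ drawn from $\mathcal R(z,\cdot)$,
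\[
\TV(\bm Y,\mathcal R\bm Y)\le\sum_{i=1}^dE\TV(\kappa_i(z),\kappa_i(z')).
\]
\end{lemma}

\begin{proof}
Take $z'$ as $i$-th component. If the others are drawn from $\kappa_i(z')$, we obtain the law of $\bm Y$, because $z'\sim\mu$. If they are drawn from $\kappa_i(z)$, we obtain the law of $\bm Y$ with only $Y_i$ perturbed. The $i$-th term bounds the distance between these two laws. The terms add up, since Markov kernels contract $\TV$.
\end{proof}

\begin{lemma}\label{lem:cov}
Assume \eqref{H}. Let $h\in L^2(0,1)$ have mean zero, put $\tilde h(u)=\int_0^uh$, and let $\phi=\phi(\bm U_{-i})$ be square integrable. Then
\[
|E(h(U_i)\phi)|\le2L\,\|\tilde h\ell'\|_2\,\bigl(E\Var(\phi\mid U_i)\bigr)^{1/2},\qquad \|\tilde h\ell'\|_2\le4\|h\|_2.
\]
\end{lemma}

\begin{proof}
The second bound is Hardy's inequality at both ends, as $\ell'(u)=1/u+1/(1-u)$. For the first we may take $\phi$ bounded. With $f(u)=\int\phi\,dQ_i(u)$, the Cauchy--Schwarz inequality gives
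\[
|f(v)-f(u)|^2\le2H(Q_i(u),Q_i(v))^2\int(\phi-f(u))^2\,d(Q_i(u)+Q_i(v)).
\]
So $f$ is locally Lipschitz, with $|f'(u)|\le2L\ell'(u)\Var(\phi\mid U_i=u)^{1/2}$ almost everywhere. Now use $\int hf=-\int\tilde hf'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $k\ge24$. Replacing $k$ by a number in $[k/3,k]$, we may then assume that it is a power of two with $8\le k\le K$. Put $\bm\xi_i=T^{-1}(U_{1:n,i},\dots,U_{n:n,i})$. Each $\bm\xi_i$ is standard normal. By (S3) it suffices to compare $\bm\xi=(\xi_{m,i})$ and $\bm G=(G_{m,i})$ on $m\in J_k$.

We add noise that is weak enough to leave both laws almost unchanged, but strong enough for a central limit theorem in total variation. Define
\[
\sigma_m^2=\min\bigl(1,(m^*)^{5/4}s_m^{-3/2}\bigr)\ \text{ for }m\in J_k,\qquad \sigma_m=0\ \text{ otherwise},
\]
and put $\rho_m=(1-\sigma_m^2)^{1/2}$ and $M=\{m\in J_k:\sigma_m<1\}$. Let $\mathcal R$ send $z$ to $z'=(\rho_mz_m+\sigma_mZ_m)_{m=1}^n$, with independent standard normal $Z_m$. If $z$ is standard normal, so is $z'$, and the $z_m-z_m'$ are independent with variance at most $2\sigma_m^2$.

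Let $r\ge k$ and $s$ run through the powers of two. Then (S2) gives
\begin{align}
\sum_m\frac{\sigma_m^2s_m^2}{(m^*)^2}&\le c\sum_r\frac1r\sum_s\min\bigl(s,r^{5/4}s^{-1/2}\bigr)\le ck^{-1/6},\label{eq:sum1}\\
\sum_{m\in M}\frac{\sqrt{m^*}}{\sigma_m^2s_m}&\le c\sum_r\ \sum_{2s>r^{5/6}}r^{1/4}s^{-1/2}\le ck^{-1/6}.\label{eq:sum2}
\end{align}

\emph{Step 1: perturbing the sample.} Let $z$ be standard normal, $x=T(z)$ and $x'=T(z')$. For $j\in J_k$, both $y=x_j/t_j$ and $y=(1-x_j)/(1-t_j)$ satisfy the beta moment bounds $E(y-1)^8\le c(j^*)^{-4}$ and $Ey^{-4}\le c$. Since $0\le y-1-\log y\le(y-1)^2/y$, we get
\[
E\bigl(\ell(x_j)-\ell(t_j)-\ell'(t_j)(x_j-t_j)\bigr)^2\le c(j^*)^{-2}.
\]
The same holds for $x'$. As $\ell'(t_j)\le2N/j^*$, expansion \eqref{eq:exp} and Lemma \ref{lem:uni}(b) yield
\begin{equation}\label{eq:move}
E(\ell(x_j)-\ell(x_j'))^2\le c\,\frac{\log(2j^*)}{(j^*)^2}+c\sum_m\Bigl(\frac{\Lambda_m(j)}{j^*}\Bigr)^2s_m\sigma_m^2.
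\end{equation}

For $j<k$ we have $x_j/x_k=x_j'/x_k'$ by (S3). The derivative of $u\mapsto\ell(\theta u)$ is at most $\ell'(u)$ for $0<\theta\le1$, so $|\ell(x_j)-\ell(x_j')|\le|\ell(x_k)-\ell(x_k')|$. Moreover $\Lambda_m(k)/k=\Lambda_m(j)/j$ for $m\in J_k$. Hence \eqref{eq:move} holds for $j<k$ with first term $ck^{-2}\log(2k)$, and likewise for $j>N-k$. By (S1), $\sum_j(\Lambda_m(j)/j^*)^2\le s_m/(m^*)^2$. With \eqref{eq:sum1} we arrive at
\[
E\sum_{j=1}^n(\ell(x_j)-\ell(x_j'))^2\le ck^{-1/6}.
\]

Order the observations by their $i$-th component. Given $\bm\xi_i=z$, their remaining parts are independent with laws $Q_i(x_1),\dots,Q_i(x_n)$; see \citet{B74}. The other $\bm\xi_{i'}$ are functions of these parts. So \eqref{H} gives
\[
\TV(\kappa_i(z),\kappa_i(z'))^2\le L^2\sum_{j=1}^n(\ell(x_j)-\ell(x_j'))^2.
\]
Lemma \ref{lem:pert} now yields, for the full array of $nd$ variables,
\begin{equation}\label{eq:step1}
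\TV(\bm\xi,\mathcal R\bm\xi)\le cdLk^{-1/12}.
\end{equation}

\emph{Step 2: perturbing the Gaussian array.} Write $\bm G_{-i}=A\bm G_i+\bm Y$ with a matrix $A$ and $\bm Y$ independent of $\bm G_i$. For coefficient vectors $w$ and $y$ put $h=\sum_mw_mh_m$ and $\phi=\sum_{m,\,i'\ne i}y_{m,i'}h_m(U_{i'})$. Then $\langle y,Aw\rangle=E(h(U_i)\phi)$. The variance of $\langle y,\bm Y\rangle$ is the squared distance of $\phi$ from the span of the $h_m(U_i)$, so it is at least $E\Var(\phi\mid U_i)$. By Lemma \ref{lem:cov},
\[
|\langle y,Aw\rangle|\le2L\|\tilde h\ell'\|_2\,(\Var\langle y,\bm Y\rangle)^{1/2}\qquad\text{for all }y.
\]
For a normal rv $\bm Y$ this implies $\TV(\bm Y+Aw,\bm Y)\le2L\|\tilde h\ell'\|_2$.

Since $\tilde h_m(u)=N^{-1/2}\tau_m\Lambda_m(Nu)$, (S1) gives $\|\tilde h_m\ell'\|_2\le s_m/m^*$. For $w=z-z'$ we thus have $E\|\tilde h\ell'\|_2^2\le ck^{-1/6}$ by \eqref{eq:sum1}. Lemma \ref{lem:pert} yields
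\begin{equation}\label{eq:step2}
\TV(\bm G,\mathcal R\bm G)\le cdLk^{-1/12}.
\end{equation}

\emph{Step 3: comparing the perturbed arrays.} The entries with $m\in J_k\setminus M$ are independent noise in both arrays. We divide those with $m\in M$ by $\sigma_m$, and put $\bm Z=(Z_{m,i})_{m\in M,\,i\le d}$,
\[
v(u)=-n^{-1/2}\Bigl(\frac{\rho_m}{\sigma_m}h_m(u)\Bigr)_{m\in M},\qquad \bm v=(v(U_1),\dots,v(U_d)).
\]
Let $\bm v^{(l)}$ be the same function of $\bm U^{(l)}$. A shift of $\bm Z$ changes its law by at most the Euclidean length of the shift. Conditioning on the sample, we obtain from Lemma \ref{lem:uni}(c) and \eqref{eq:sum2}
\begin{equation}\label{eq:step3}
\TV\Bigl(\Bigl(\frac{\rho_m}{\sigma_m}\xi_{m,i}\Bigr)+\bm Z,\ \sum_{l=1}^n\bm v^{(l)}+\bm Z\Bigr)\le c\sqrt d\,k^{-1/12}.
\end{equation}
This bound remains valid if the sample is adjoined to both rv.

Put $y=\max(k,(Nu)^*)$. If $m\in M$ and $h_m(u)\ne0$, then $h_m(u)^2\le cN/s_m$ and $m^*\ge\max(y,s_m)/7$. By (S2),
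\begin{equation}\label{eq:v}
|v(u)|^2\le c\sum_ss^{1/2}\max(y,s)^{-5/4}\le cy^{-3/4},\quad\text{so}\quad nE|\bm v|^3\le cd^{3/2}k^{-1/8}.
\end{equation}
For any Borel set $F$, the first three derivatives of $\bm y\mapsto P(\bm y+\bm Z\in F)$ in a unit direction are bounded by $c$, whatever the dimension. Following Lindeberg, replace the $\bm v^{(l)}$ one at a time by independent centered normal rv $\bm g^{(l)}$ with the same covariance matrix. As $E|\bm g|^3\le c(E|\bm g|^2)^{3/2}\le cE|\bm v|^3$, Taylor's formula bounds the total error by $c(dk^{-1/12})^{3/2}$. Finally, $\sum_l\bm g^{(l)}$ has the law of $(\rho_mG_{m,i}/\sigma_m)$.

We may assume $dk^{-1/12}\le1$. Adding the last error to \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} completes the proof.
\end{proof}

\section{Main Results: Including the Extremes}
Let $\bm O_n=(U_{j:n,i})_{j\le n,\,i\le d}$ be the array of all os. In this section a prime marks the objects that belong to a second copula $C'$. We call $C$ and $C'$ \emph{tail equivalent} if
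\[
C(\bm1-t\bm x)-C'(\bm1-t\bm x)=o(t)\quad\text{as }t\downarrow0,\qquad \bm x\ge\bm0,
\]
and if this remains true when any of the $2^d$ reflections is applied to both. Suppose that each reflection is in a max-domain of attraction, that is, has an expansion $1-t\norm{\bm x}_D+o(t)$. Then tail equivalence says that $C$ and $C'$ have the same $D$-norm at each corner of the cube.

\begin{theorem}[All Ranks]\label{thm:all}
Let $C$ and $C'$ satisfy \eqref{H}.
\begin{enumerate}
\item[(i)] We have $\TV(\bm O_n,\bm O_n')\to0$ if, and only if, $C$ and $C'$ have the same bivariate margins and are tail equivalent.
\item[(ii)] If $C$ and $C'$ are tail equivalent, or if $d=2$, then
\[
\TV(\bm O_n,\bm O_n')\to_{n\to\infty}\TV(\bm B,\bm B').
\]
The limit is less than one if, and only if, each of the signed measures $C_{ij}-C_{ij}'$, $i\ne j$, has a square integrable density.
\end{enumerate}
\end{theorem}

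Dependence beyond pairs can thus reach the os only through the corners. The next example shows that it does so.

\begin{exam}\label{ex:trim}\upshape
Take the trivariate Gumbel copula $\exp(-\norm{\log\bm u}_2)$. With $r$ components reflected, it has $\norm{\bm1}_D=r+\sqrt{3-r}$. Let $C$ be the average of the four reflections with $r$ even, and $C'$ that of the four with $r$ odd. Both satisfy \eqref{H}, and their bivariate margins agree. But $\norm{\bm1}_D$ equals $(9+\sqrt3)/4$ for $C$ and $(6+3\sqrt2)/4$ for $C'$.

For fixed $k$, the Poisson limit theorem gives
\[
P(U_{N-k:n,i}\le1-x/n,\ i\le3)\to p(x)\exp(-x\norm{\bm1}_D),\qquad x>0,
\]
with a polynomial $p\ge1$ that depends on $k$ and the copula. The two limits differ for large $x$. So no representation in terms of the bivariate margins can hold for bounded $k$.
\end{exam}

For the proof, let $e_y(\bm u)$ be obtained from $\bm u$ by replacing each component with $(Nu_i)^*>y$ by a symbol $\circ$.

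\begin{lemma}\label{lem:tail}
If $C$ and $C'$ satisfy \eqref{H} and are tail equivalent, then there are $y_n\to\infty$ with $n\TV(e_{y_n}(\bm U),e_{y_n}(\bm U'))\to0$.
\end{lemma}

\begin{proof}
It suffices to treat a fixed $y$. Put $t=y/N$. For a nonempty index set $\mathcal I$, let $\mu$ and $\mu'$ be the laws of $(U_i)_{i\in\mathcal I}$ and $(U_i')_{i\in\mathcal I}$, restricted to $(0,t]^{\mathcal I}$. By inclusion-exclusion and reflection, we need only show that $\mu-\mu'$ has variation norm $o(t)$.

Divide $(0,t]$ into $q$ equal cells. On the $a$-th cell, $a\ge2$, the function $\ell$ varies by at most $c/a$. By \eqref{H}, redrawing one component uniformly within its cell changes $\mu$ by at most $ct(1+L\log q)/q$. Redrawing all components changes it by at most $d$ times this amount, and the same holds for $\mu'$. The two resulting measures are determined by the masses of $q^{|\mathcal I|}$ cubes, and these masses differ by $o(t)$ by tail equivalence. Let $n\to\infty$ and then $q\to\infty$.
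\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The marginal empirical processes are functions of $\bm O_n$, and their finite-dimensional laws converge to those of $\bm B$. Lower semicontinuity gives
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\TV(\bm O_n,\bm O_n')\ge\TV(\bm B,\bm B').
\end{equation}

\emph{Step 1: the Gaussian laws.} Let $\mathcal H$ be the Hilbert space of all $f=(f_1,\dots,f_d)$ with $f_i\in L^2(0,1)$ of mean zero. The process $f\mapsto\sum_i\int f_i\,dB_i$ has the covariance operator $\Sigma$ given by $\langle\Sigma f,f\rangle=EY^2$, where $Y=\sum_if_i(U_i)$. Apply Lemma \ref{lem:cov} to $\phi=Y-f_i(U_i)$, noting that $E\Var(\phi\mid U_i)\le EY^2$. This gives
\[
\|f_i\|_2^2=E(f_i(U_i)Y)-E(f_i(U_i)\phi)\le(1+8L)\|f_i\|_2(EY^2)^{1/2}.
\]
Hence $\lambda I\le\Sigma,\Sigma'\le dI$ for some $\lambda\in(0,1]$. For such covariance operators, the Feldman--H\'ajek theorem \citep{Bo98} states that the Gaussian laws are equivalent if $\Sigma'-\Sigma$ is a Hilbert--Schmidt (HS) operator, and singular otherwise. The blocks of $\Sigma'-\Sigma$ have the kernels $C_{ij}'-C_{ij}$. This proves the last statement of (ii).

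In the singular case, \eqref{eq:lower} proves (ii). So let $\Sigma'-\Sigma$ be HS. If $d=2$, the Cauchy--Schwarz inequality shows that $C-C'$ gives mass $o(t)$ to corner rectangles of area $O(t^2)$. We may therefore assume tail equivalence in either case.

\emph{Step 2: separating the extreme observations.} Fix a power of two $k\ge8$, let $n\to\infty$, and keep the notation of the proof of Theorem \ref{thm:main}. We write $\gamma_k$ for quantities that do not depend on $n$ and tend to zero as $k\to\infty$.

Put $e=e_{2k}$ and $\mathcal E=(e(\bm U^{(l)}))_{l\le n}$. Except with probability $cd/k$, $\mathcal E$ contains the $k$ smallest and the $k$ largest values of each component. By (S3) it then determines the $\xi_{m,i}$ with $m\notin J_k$. So \eqref{eq:step1} and \eqref{eq:step3} give
\[
\TV(\bm O_n,\bm O_n')\le\gamma_k+\TV\Bigl(\bigl(\mathcal E,\textstyle\sum_l\bm v^{(l)}+\bm Z\bigr),\ \bigl(\mathcal E',\sum_l\bm v'^{(l)}+\bm Z\bigr)\Bigr).
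\]

Let $\chi$ be the indicator of $e(\bm U)\ne\bm\circ:=(\circ,\dots,\circ)$, so that $E\chi\le4dk/N$. Put $\bm v_1=\chi\bm v$ and $\bm v_0=\bm v-\bm v_1$. Let $\bm g$ be an independent normal rv with the mean and covariance matrix of $\bm v_0$. For any function $f$,
\begin{align*}
f(e(\bm U),\bm v_1+\bm v_0)&=f(\bm\circ,\bm v_0)+\chi\,\{f(e(\bm U),\bm v_1)-f(\bm\circ,\bm0)\},\\
f(e(\bm U),\bm v_1+\bm g)&=f(\bm\circ,\bm g)+\chi\,\{f(e(\bm U),\bm v_1+\bm g)-f(\bm\circ,\bm g)\}.
\end{align*}
If the first three derivatives of $f$ in its second argument are bounded by $c$, the expectations differ by at most $cE|\bm v|^3+cE\chi\,E|\bm g|$. By \eqref{eq:v} this is at most $(\gamma_k+o(1))/n$. Replacing the summands one at a time, we find that $(\mathcal E,\sum_l\bm v^{(l)}+\bm Z)$ is within $\gamma_k+o(1)$ of
\[
\Bigl(\mathcal E,\ \sum_l(\bm v_1^{(l)}-E\bm v_1)+\bm W\Bigr).
\]
Here $\bm W\sim\mathcal N(\bm0,\Gamma-\Omega)$ is independent of the sample, and
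\[
\Gamma=I+n\Cov(\bm v),\qquad \Omega=nE(\bm v_1\bm v_1^\top)+n(E\bm v_1)(E\bm v_1)^\top.
\]
Note that $\Gamma-\Omega=I+n\Cov(\bm v_0)\ge I$. Since $|\bm v|\le c\sqrt d$, we also have $0\le\Omega\le\omega I$ with $\omega=cd^2k$.

By Lemma \ref{lem:tail} we can couple $\bm U$ and $\bm U'$ such that $e_{y_n}(\bm U)=e_{y_n}(\bm U')$ except with probability $o(1/n)$. When they agree, \eqref{eq:v} gives $|\bm v_1-\bm v_1'|\le c\sqrt d\,y_n^{-3/8}\chi$. Hence $P(\mathcal E\ne\mathcal E')$, $nE|\bm v_1-\bm v_1'|$ and $\|\Omega-\Omega'\|_{\rm HS}$ all tend to zero. As $\Cov(\bm W)\ge I$, we conclude that
\begin{equation}\label{eq:red}
\TV(\bm O_n,\bm O_n')\le\gamma_k+o(1)+\TV\bigl(\mathcal N(\bm0,\Gamma-\Omega),\mathcal N(\bm0,\Gamma'-\Omega')\bigr).
\end{equation}

\emph{Step 3: removing $\Omega$.} Let $V$ be the linear map into $\mathcal H$ that sends the unit vector with index $(m,i)$ to $\rho_mh_m/\sigma_m$, placed in the $i$-th component. Then $\Gamma=I+V^*\Sigma V$, so that $\|V\Gamma^{-1/2}\|$ and $\|\Gamma^{-1}V^*\|$ are at most $\lambda^{-1/2}$.

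Take $f\in\mathcal H$, and let $f_n$ be its componentwise projection on the $h_m$ with $s_m\ge N^{9/10}$. This averages $f$ over a partition of mesh at most $N^{-1/10}$, so $f_n\to f$. For large $n$ these $m$ belong to $M$ and have $\sigma_m^2\le N^{-1/10}$. Thus $f_n=Vw_n$ with $|w_n|\to0$, and
\[
|\Gamma^{-1}V^*\Sigma f|\le|(I-\Gamma^{-1})w_n|+d\lambda^{-1/2}\|f-f_n\|\to0.
\]
As $\Sigma$ is onto, $|\Gamma^{-1}V^*f|\to0$ for every $f\in\mathcal H$. Dominated convergence gives
\begin{equation}\label{eq:hs}
\|\Gamma^{-1}V^*(\Sigma'-\Sigma)\|_{\rm HS}\to0.
\end{equation}

Put $A=\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$ and $\bar\Omega=\Gamma^{-1/2}\Omega\Gamma^{-1/2}$. Since $\Gamma'-\Gamma=V^*(\Sigma'-\Sigma)V$, \eqref{eq:hs} implies $\|\bar\Omega A\|_{\rm HS}\to0$. From $\Omega\le\omega(\Gamma-\Omega)$ we get $\|\bar\Omega\|\le\omega/(1+\omega)$. Therefore $(I-\bar\Omega)^{-1/2}-I$ is $\bar\Omega$ times a commuting matrix of bounded norm.

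The map $(I-\bar\Omega)^{-1/2}\Gamma^{-1/2}$ consequently turns the two normal laws in \eqref{eq:red} into $\mathcal N(\bm0,I)$ and $\mathcal N(\bm0,I+\hat A)$, where $\|\hat A-A\|_{\rm HS}\to0$. Since $I+A\ge(\lambda/d)I$, Pinsker's inequality allows us to replace $\hat A$ by $A$ at a cost of $o(1)$. Finally,
\[
\TV(\mathcal N(\bm0,I),\mathcal N(\bm0,I+A))=\TV(\mathcal N(\bm0,\Gamma),\mathcal N(\bm0,\Gamma'))\le\TV(\bm B,\bm B'),
\]
because these laws arise from $\bm B$ and $\bm B'$ by the same Markov kernel. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:red} proves (ii).

\emph{Step 4: part \textup{(i)}.} Sufficiency follows from (ii). Conversely, let $\TV(\bm O_n,\bm O_n')\to0$. By \eqref{eq:lower} the bivariate margins agree. The probability $C^n(\bm1-\bm x/n)$ is determined by the law of $\bm O_n$ and stays bounded away from zero. Taking logarithms gives $n(C-C')(\bm1-\bm x/n)\to0$. Lipschitz continuity of copulas extends this from $t=1/n$ to $t\downarrow0$. The same argument applies to each reflection.
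\end{proof}

\section{Main Results: General Case}
Now let $F$ be a df on $\R^d$ with copula $C$ and margins $F_1,\dots,F_d$. Denote by $X_{j:n,i}$ the componentwise os of a sample from $F$, and by $F_i^{-1}$ the quantile functions. Total variation bounds survive measurable maps, so no von Mises conditions are needed.

\begin{prop}\label{prop:gen}
Let $C$ satisfy \eqref{H}.
\begin{enumerate}
\item[(i)] For arbitrary margins and $1\le k\le N/2$,
\[
\TV\Bigl((X_{j:n,i})_{j\in J_k,\,i\le d},\ \bigl(F_i^{-1}(T_j(\bm G_i))\bigr)_{j\in J_k,\,i\le d}\Bigr)\le cd(1+L)k^{-1/12}.
\]
\item[(ii)] Fix continuous margins and a power of two $k\le K$, and let the unknown copula range over all $C$ that satisfy \eqref{H} with a given $L$. Then the Le Cam distance between observing $(X_{j:n,i})_{j\in J_k,\,i\le d}$ and observing $(B_i(t_j))_{j\in J_k,\,i\le d}$ is at most $cd(1+L)k^{-1/12}$.
\item[(iii)] Fix continuous margins, and let $C,C'$ be as in Theorem \ref{thm:all}\textup{(ii)}. The smallest sum of the two error probabilities for testing $C$ against $C'$ from the broken sample converges to $1-\TV(\bm B,\bm B')$. A consistent test exists if, and only if, some $C_{ij}-C_{ij}'$ has no square integrable density.
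\end{enumerate}
\end{prop}

Quantile transforms of Haar coefficients were used by \citet{BCLZ04} to compare univariate density estimation with a Gaussian shift experiment. In (ii) the parameter lies in the covariance instead. For $d=2$ and $C'$ the independence copula, the criterion in (iii) is that of \citet{BH05} and \citet{JWX25}, who need no smoothness. Here both copulas may be dependent, and tail dependent.

\begin{proof}
We may take $X_{j:n,i}=F_i^{-1}(U_{j:n,i})$, so (i) follows from Theorem \ref{thm:main}. For continuous margins we also have $U_{j:n,i}=F_i(X_{j:n,i})$. By \eqref{eq:exp} and (S3), the vectors $(B_i(t_j))_{j\in J_k}$, $(G_{m,i})_{m\in J_k}$ and $(T_j(\bm G_i))_{j\in J_k}$ are linked by bijections that do not involve $C$. Together with Theorem \ref{thm:main} this gives (ii). Part (iii) follows from Theorem \ref{thm:all}(ii) and the Neyman--Pearson lemma.
\end{proof}

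\end{document}
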